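# Universality of the Ratio-of-Uniforms Method among Convex Representations of Multivariate Distributions

Claude

*Autonomous unpublished manuscript*

---

The Ratio-of-Uniforms method turns a density $f$ on $\mathbb R^n$ into the uniform distribution on a region that is convex exactly when $f^{-1/(n+1)}$ is convex. This excludes tails heavier than Cauchy. We ask whether another transformation, possibly with many auxiliary variables, reaches more densities, and we give two negative answers for $n\ge2$. First, $f$ is the image of a log-concave law under a measurable map that pulls half-spaces back to convex sets if and only if its Ratio-of-Uniforms region is convex (both up to null sets). This remains true if errors tending to zero are allowed and the dimension grows arbitrarily. Second, for $-1/n<c\le0$ we determine all maps from the $T_c$-concave functions with prescribed mode and maximum to convex bodies that turn $L^1$ distance into volume of the symmetric difference. They exist only for $c\ge-1/(n+1)$. With one auxiliary variable, the Ratio-of-Uniforms map is the only one up to affine equivalence if $c=-1/(n+1)$, or if mode and maximum are left free. We also show that the method with exponent $r$ gives convex regions for all log-concave densities centered at their mode if and only if $1/2\le r\le1$.

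Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: ratio-of-uniforms method, convex bodies, heavy tails, linear-fractional maps, localization, symmetric difference metric

---

## 1. INTRODUCTION

Uniform distributions on convex bodies are among the few high-dimensional targets for which general samplers with proven running times exist, Hit-and-Run being one of them [Lovász 1999]. It is therefore useful to know which other targets can be brought into this form. Karawatzki et al. [2005] showed that the Ratio-of-Uniforms region of a density $f$ on $\mathbb R^n$ is convex if and only if $f^{-1/(n+1)}$ is convex, and they built their HITRO algorithms on this fact. The condition admits all log-concave densities and the multivariate Cauchy density, but no heavier tails. For those they suggest an exponent $r>1$ in the transformation, and they note that no simple convexity criterion is known for $r\neq1$.

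Is the Cauchy threshold a defect of one formula, or does every transformation meet it? Some restriction is needed, since every density is the image of the uniform law on a cube. The Ratio-of-Uniforms map has two useful properties. It keeps convex constraints on the target convex, and it does not depend on the target. We show that for $n\ge2$ *each property alone forces the threshold*.

For the first property we prove a converse to the theorem of Karawatzki et al. that holds for every single density (Theorem 4.1). The competing map may depend on $f$, need only be measurable, and may start from any log-concave law in any dimension. If $f$ violates the condition, then finitely many half-spaces already force an error that is bounded away from zero, uniformly in that dimension.

For the second property we classify all volume-preserving ways to turn $T_c$-concave densities with known mode into convex bodies (Theorem 5.1). Non-existence beyond the threshold and two uniqueness statements follow (Theorem 5.2).

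The class in question goes back to Borell [1975], and its relation to convex bodies to Ball [1988]. The closest rigidity result that we know is due to Páles [2012]: a map with non-collinear range that sends every open segment into the open segment between the images of its endpoints is linear-fractional. See also Artstein-Avidan et al. [2012]. Our hypotheses hold only almost everywhere and, when the mode is known, only for convex sets containing it. Non-affine denominators then appear.

Gruber [1978] determined the isometries of the space of convex bodies in the symmetric difference metric, and Li and Mussnig [2022] extended this to functions. Both treat maps of a class into itself, whereas our target dimension is arbitrary. Allgaier and Weisshaupt [2015] studied dimension-raising maps that preserve intersections and convex hulls. Recent samplers for heavy tails also move the target to a bounded set [Grazzi et al. 2026; Brešar and Mijatović 2026], but in general they work with a non-uniform density there.

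Section 2 recalls the method and fixes conventions. In Sect. 3 we show that the maps under consideration must be ratios. Single densities are treated in Sect. 4, target-independent transformations in Sect. 5, and the exponent $r$ in Sect. 6.

## 2. THE RATIO-OF-UNIFORMS METHOD

The method is due to Kinderman and Monahan [1977]; we use the multivariate form of Wakefield et al. [1991], centered at the origin. For integrable $f\ge0$ on $\mathbb R^n$ and $r>0$ let

$$\mathcal G(f)=\{(x,y):0<y<f(x)\},\qquad \mathcal A_r(f)=\{(u,v):v>0,\ v^{rn+1}<f(u/v^r)\}.$$

The map $(u,v)\mapsto(u/v^r,v^{rn+1})$ carries $\mathcal A_r(f)$ onto $\mathcal G(f)$ and multiplies volumes by $rn+1$. So for a uniform point of $\mathcal A_r(f)$ the ratio $u/v^r$ has density proportional to $f$. For $r=1$ the preimage of a convex set under $(u,v)\mapsto u/v$ is convex.

Put $\tau_0(y)=-\log y$ and $\tau_c(y)=y^c-1$ for $c<0$, with $\tau_c(0)=\infty$. A function $f$ is *$T_c$-concave* [Hörmann 1995] if $\tau_c\circ f$ is convex. These classes grow as $c$ decreases. We write

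$$c_*=-1/(n+1).$$

**THEOREM 2.1** [KARAWATZKI ET AL. 2005]. *For $n\geq1$, the region $\mathcal A_1(f)$ is convex if and only if $f$ is $T_{c_*}$-concave.*

From now on the dimension of the target is $n\ge2$. Lebesgue measure is denoted by $|\cdot|$. A set is *essentially convex* if it differs from a convex set by a null set. That convex set can be taken open, and between open convex sets inclusion up to null sets is inclusion. Hence countable intersections, increasing unions and lower limits of sequences of essentially convex sets are essentially convex.

A law is *log-concave* if it is a point mass or has a log-concave density on the affine hull of its support. It is then equivalent to Lebesgue measure on the relative interior of its support. Log-concavity is preserved by affine maps, products, conditioning on convex sets and weak limits. Real log-concave variables satisfy $\mathbf E L^4\le C(\mathbf EL^2)^2$ with a universal constant $C$. For these facts see Borell [1974; 1975]. We also use that an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse [Kechris 1995, §15].

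## 3. RATIOS ARE UNAVOIDABLE

In this section $\Omega\subset\mathbb R^N$ is open and convex.

**LEMMA 3.1.** *Let $U:\mathbb R^N\to\mathbb R^n$ be affine, and let $U(\Omega)$ meet every open orthant. Then $0$ is an interior point of $U(\Omega)$. Suppose further that, for some open orthant $Q$, an affine function $\ell$ is nonnegative on $\Omega\cap U^{-1}(Q)$ and nonpositive on $\Omega\cap U^{-1}(-Q)$. Then $\ell$ is a linear combination of $U_1,\dots,U_n$.*

**PROOF.** If $0$ were not interior, the convex set $U(\Omega)$ would lie in a half-space $\{\langle\eta,\cdot\rangle\ge0\}$, which misses an open orthant. In particular $U$ is onto. Every point of $\Omega\cap U^{-1}(0)$ is a limit of points of $\Omega\cap U^{-1}(Q)$ and also of points of $\Omega\cap U^{-1}(-Q)$. Thus $\ell$ vanishes there, and hence on the whole flat $U^{-1}(0)$. $\square$

**THEOREM 3.2.** *Let $n\ge2$ and let $X:\Omega\to\mathbb R^n$ be measurable. Assume:*

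(a) *hyperplanes through $0$ have null preimages, and nonempty open cones with apex $0$ have preimages of positive measure;*

(b) *$\{\langle\xi,X\rangle<1\}$ is essentially convex for every $\xi\in\mathbb R^n$.*

*Then $X=U/V$ almost everywhere, where $U:\mathbb R^N\to\mathbb R^n$ is affine and onto and $V:\Omega\to(0,\infty)$ is concave. If the sets $\{\langle\xi,X\rangle>1\}$ are essentially convex too, then $V$ is affine.*

**PROOF.** *Step 1: the numerator.* Let $\xi\ne0$. The set $\{\langle\xi,X\rangle\le0\}=\bigcap_k\{\langle k\xi,X\rangle<1\}$ is essentially convex, and so is the corresponding set for $-\xi$. By (a), their open convex representatives are nonempty and disjoint, and they fill $\Omega$ up to a null set. Separating them gives an affine function $\ell_\xi$ with

$$\operatorname{sgn}\ell_\xi=\operatorname{sgn}\langle\xi,X\rangle\quad\text{a.e.}\tag{1}$$

Put $U=(\ell_{e_1},\dots,\ell_{e_n})$. By Lemma 3.1, $U$ is onto, $U(o)=0$ for some $o\in\Omega$, and every $\ell_\xi$ is a linear combination of the $U_i$.

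In Steps 2–4 we show that $X_j/X_1$ is a positive constant multiple of $U_j/U_1$ for $j\geq2$. The pair $(X_1,X_j)$ again satisfies (a) and (b), so in these steps we may assume $n=2$.

*Step 2: slopes.* For $m\in\mathbb R$ write $\ell_{(-m,1)}=\alpha U_2-\beta U_1$. One of the two upper open quadrants lies in $\{x_2>mx_1\}$, so $\alpha\ge0$. If $\alpha=0$, the sign of $X_1$ would determine that of $X_2-mX_1$, contrary to (a). We may thus take $\ell_{(-m,1)}=U_2-\gamma(m)U_1$. Then $X_2/X_1-m$ and $U_2/U_1-\gamma(m)$ have the same sign a.e.

Fix a probability on $\Omega$ equivalent to Lebesgue measure. The distribution functions $F$ of $X_2/X_1$ and $G$ of $U_2/U_1$ are continuous and strictly increasing, and $F=G\circ\gamma$. So $\sigma=\gamma^{-1}$ is an increasing homeomorphism of $\mathbb R$ with $\sigma(0)=0$. Letting $m$ run through the rationals, we get

$$X_2/X_1=\sigma(U_2/U_1)\quad\text{a.e.}\tag{2}$$

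*Step 3: a multiplicative equation.* For rational $q>0$ let $E_{i,q}$ be the open convex representative of $\{X_i<q\}$. It contains $\Omega\cap\{U_i<0\}$. Call a point *good* if it avoids the exceptional null sets of these representatives, of (2), and of (1) for $\xi=e_1,e_2$.

For each $\theta\in(0,1)$ there is a ball $D\subset\Omega$ about $o$ such that good points $z,z'\in D$ satisfy

$$0<U_i(z')<\theta\,U_i(z)\ \Longrightarrow\ 0<X_i(z')\le X_i(z).\tag{3}$$

Indeed, if $D$ is small, then $z''=(z'-\theta z)/(1-\theta)$ lies in $\Omega$, and $U_i(z'')<0$. For every rational $q>X_i(z)$ the set $E_{i,q}$ therefore contains $z$ and $z''$, and hence $z'$.

Let $s_1,s_2,t_1,t_2>0$ with $s_1s_2=\kappa^4t_1t_2$ and $\kappa>1$. The points

$$p^1=(1,s_1),\quad p^2=\kappa(1,t_1),\quad p^3=\frac{\kappa^2t_1}{s_2}(1,s_2),\quad p^4=\frac{\kappa^3t_1}{s_2}(1,t_2)$$

satisfy $p^2_1=\kappa p^1_1$, $p^3_2=\kappa p^2_2$, $p^4_1=\kappa p^3_1$ and $p^1_2=\kappa p^4_2$. Take $\theta\in(1/\kappa,1)$. For small $\delta>0$ there are good points $z^k\in D$ with $U(z^k)$ arbitrarily close to $\delta p^k$. By (3),

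$$X_1(z^1)\le X_1(z^2),\quad X_2(z^2)\le X_2(z^3),\quad X_1(z^3)\le X_1(z^4),\quad X_2(z^4)\le X_2(z^1).$$

Multiplying these inequalities and using (2) and continuity gives $\sigma(t_1)\sigma(t_2)\le\sigma(s_1)\sigma(s_2)$. By continuity and symmetry, equality holds when $s_1s_2=t_1t_2$. Hence $\sigma(s)=\sigma(1)s^p$ for $s>0$, with some $p>0$. (Páles [2012] passes through a power law as well, by way of Ceva's theorem.)

*Step 4: the power is one.* Apply Step 3 to $(X_1,X_2-mX_1)$ and $(U_1,U_2-\gamma(m)U_1)$. It shows that for every $s_0\in\mathbb R$,

$$\sigma(s_0+s)-\sigma(s_0)=C(s_0)\,s^{p(s_0)}\qquad(s>0)$$

with $C(s_0),p(s_0)>0$. Thus $\sigma$ has a finite positive derivative at every $s_1>s_0$, which forces $p(s_1)=1$. As $s_0$ is arbitrary, $\sigma$ is linear.

Return to general $n$. After multiplying the $U_j$ by positive constants we have $X=U/V$ a.e., where $V=U_1/X_1>0$.

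*Step 5: the denominator.* For almost every pair $(z_0,z_1)\in\Omega^2$ the vectors $U(z_0),U(z_1)$ are linearly independent, and $z_0$, $z_1$ and their midpoint $z$ avoid the exceptional sets of $X=U/V$ and of (b) for rational $\xi$. Choose a rational $\xi$ with $\langle\xi,U(z_i)\rangle$ just below $V(z_i)$ for $i=0,1$. By (b), $\langle\xi,U(z)\rangle<V(z)$. In the limit,

$$V(z)\ge\tfrac12\big(V(z_0)+V(z_1)\big).\tag{4}$$

The bounded functions $\min(V,k)$ also satisfy (4) for almost all pairs. Their mollifications satisfy it for all pairs in their domains and are therefore concave. Concave functions that converge on a dense subset of an open convex set converge everywhere on it, to a concave function. So $\min(V,k)$, and then $V$, agrees a.e. with a concave function. That function is nonnegative and not identically zero, hence positive on $\Omega$.

Under the additional hypothesis, choosing $\langle\xi,U(z_i)\rangle$ just above $V(z_i)$ reverses (4), so $V$ is affine. $\square$

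**COROLLARY 3.3.** *If $\Omega$ is bounded and $X$ satisfies* (a) *and* (b)*, then $|\{\|X\|>R\}|=O(1/R)$.*

**PROOF.** The map $U$ is bounded on $\Omega$. For $0<t<1$, concavity gives $V\ge tV(o)$ on $(1-t)\Omega+to$. Hence $|\{V<tV(o)\}|\le Nt|\Omega|$. $\square$

## 4. DENSITIES WITH A CONVEX REPRESENTATION

A *convex representation* of a probability density $f$ on $\mathbb R^n$ consists of a random vector $Z$ with a log-concave density on some $\mathbb R^N$ and a measurable map $X$ on the interior of its support. We require that $X(Z)$ have density $f$ and that $X^{-1}(H)$ be essentially convex for every half-space $H$.

A much weaker notion needs no map. The *pattern* of sets $E_1,\dots,E_k$ under a law is the distribution of $(1_{E_1},\dots,1_{E_k})$ on $\{0,1\}^k$. A *convex pattern* is a pattern of convex Borel sets under a log-concave law, in any dimension.

**THEOREM 4.1.** *For a probability density $f$ on $\mathbb R^n$, $n\ge2$, the following are equivalent.*

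(i) *$f$ agrees a.e. with a $T_{c_*}$-concave function.*

(ii) *$f$ has a convex representation.*

(iii) *The pattern under $f$ of every finite family of half-spaces is a limit of convex patterns.*

Condition (iii) cannot be handled by perturbing Theorem 3.2. In the unit ball of $\mathbb R^m\times\mathbb R^m$, the convex sets $\{\|z'\|^2\le\frac12\}$ and $\{\|z''\|^2\le\frac12\}$ cover the ball. Their overlap has relative volume $2^{-m}m!/\Gamma(m/2+1)^2\to0$. Yet both are centrally symmetric, so neither is close to a half-space. Thus even Step 1 has no dimension-free stability.

Instead we first reduce the dimension, using the bisection method of Lovász and Simonovits [1993]. See Fradelizi and Guédon [2006] for localization with several constraints.

**LEMMA 4.2.** *For each $k$, the set of convex patterns on $\{0,1\}^k$ is closed.*

**PROOF.** Put $M=2^k$. Let $\mathcal P$ be the set of patterns of $k$ convex subsets of a convex body in $\mathbb R^{M+1}$ under its uniform law. By John's theorem the body may be placed between two fixed balls. Blaschke's selection theorem then shows that $\mathcal P$ is closed, since Hausdorff convergence of convex sets implies $L^1$ convergence of their indicators. It suffices to approximate every convex pattern by members of $\mathcal P$.

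Let a log-concave law $\lambda$, convex sets $E_i$ and $\delta>0$ be given. We work in the affine hull of the support of $\lambda$. After conditioning on a large ball we may assume that the support is compact. The $M$ cells $Q_s$ cut out by the $E_i$ have null boundaries. So there are continuous functions $0\le g_s\le1_{Q_s}$ whose integrals $m_s=\int g_s\,d\lambda$ have sum greater than $1-\delta$. Among all compactly supported log-concave laws $\mu$ with

$$\int g_s\,d\mu=m_s\quad\text{for all }s,\tag{5}$$

choose one whose support has the least dimension $d$.

Suppose $d>M$, and let $(z_j)$ be dense in the affine hull of this support. The map

$$\theta\longmapsto\Big(\int_{\langle\theta,z-z_1\rangle\ge0}(g_s-m_s)\,d\mu\Big)_s$$

from $S^{d-1}$ to $\mathbb R^M$ is odd and continuous, so it has a zero by the Borsuk–Ulam theorem. One of the two corresponding closed half-spaces has positive mass, and conditioning on it preserves (5). Repeat this with $z_2,z_3,\dots$. A weak limit point of the resulting laws is log-concave and satisfies (5). It lives on the intersection of the chosen half-spaces, a convex set with no $z_j$ in its interior. This contradicts the minimality of $d$.

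Thus $d\le M$. By (5), the patterns under $\mu$ and $\lambda$ differ by at most $\delta$ in total variation. Take the product of $\mu$ with the uniform law on a cube to reach dimension $M$, and pass to the region $\mathcal A_1$ of its density. This region and the preimages of the $E_i$ in it are convex. So the pattern under $\mu$ lies in $\mathcal P$. $\square$

**PROOF OF THEOREM 4.1.** Theorem 2.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate.

(ii)⇒(i). Translate so that $0$ is a Lebesgue density point of $\{f>0\}$. Then Theorem 3.2 gives $X=U/V$ with $U$ and $V$ affine. By Theorem 2.1 we can write $Z=Z'/Z''$, where $(Z',Z'')$ is uniform on a convex body and $Z''>0$. The vector $Z''\cdot(U(Z),V(Z))$ is a linear image of $(Z',Z'')$. The linear map is onto $\mathbb R^{n+1}$, because $X(Z)$ does not lie in a hyperplane. So this vector has a bounded, compactly supported, log-concave density $g$, and for a.e. $x$,

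$$f(x)=\int_0^\infty v^ng(vx,v)\,dv=\int_0^\infty\Phi(x,s)\,ds,\qquad\Phi(x,s)=s^{-n-2}g(x/s,1/s).$$

What remains is a form of Ball's [1988] theorem. The function $\Phi^{-1/(n+2)}=s\,g^{-1/(n+2)}\big((x,1)/s\big)$ is convex, being a restriction of the perspective of a convex function. By the Borell–Brascamp–Lieb inequality [Borell 1975; Brascamp and Lieb 1976], convexity of $\Phi^{-1/(\beta+1)}$, $\beta>0$, implies convexity of $(\int\Phi\,ds)^{-1/\beta}$. Take $\beta=n+1$.

(iii)⇒(ii). Let $\hat X$ have density $f$, and let $p_1\ne p_2$ be density points of $\{f>0\}$. Enumerate the set $\mathcal H$ of all functions

$$h(x)=\langle\xi,x-p\rangle,\qquad \xi\in\mathbb Q^n\setminus\{0\},\quad p\in\mathbb Q^n\cup\{p_1,p_2\}.$$

By Lemma 4.2, the half-spaces $\{h>0\}$ and $\{h<0\}$ of the first $k$ functions have a convex pattern. The two convex sets belonging to one $h$ are complementary up to null sets. So they are the sign sets of an affine function, which is constant if one of them is null. We obtain a log-concave vector $(L_h^{(k)})$ whose sign vector has the law of $(\operatorname{sgn}h(\hat X))$. Scale each coordinate to have second moment $1$, and couple the vector with $\hat X$ so that the signs agree almost surely.

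By tightness and a diagonal argument we get a weak limit $(\hat X,(L_h)_{h\in\mathcal H})$ as $k\to\infty$. Every finite subfamily of $(L_h)$ is log-concave, and $h(\hat X)L_h\ge0$ a.s. The fourth moment bound gives $\mathbf EL_h^2=1$. So $L_h$ is a nonzero constant or has a density, and therefore

$$\operatorname{sgn}L_h=\operatorname{sgn}h(\hat X)\quad\text{a.s.}\tag{6}$$

Let $Z$ consist of the $2n$ variables $L_h$ with $h=\langle e_i,\cdot-p_j\rangle$, regarded as a random vector in the affine hull of its support. Fix $j$ and any $h=\langle\xi,\cdot-p_j\rangle$ in $\mathcal H$. We apply Lemma 3.1 on the relative interior of the support of $(Z,L_h)$, with $U$ the $n$ coordinates belonging to $p_j$ and $\ell$ the last coordinate. Its hypotheses follow from (6), since $\hat X-p_j$ visits every open orthant with positive probability. Hence $L_h$ is a linear function of $Z$.

Consequently $Z$ determines the rays from $p_1$ and from $p_2$ through $\hat X$. Almost surely $\hat X$ is off the line through $p_1$ and $p_2$, so $\hat X=X(Z)$ for a Borel map $X$.

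Now let $h\in\mathcal H$ be arbitrary with $\mathbf P(L_h>0)>0$. The law of $Z$ given $L_h>0$ is log-concave. By (6) it is the normalized restriction of the law of $Z$ to $\{h\circ X>0\}$, so this set is essentially convex. Up to its boundary, every half-space is the lower limit of a sequence of half-spaces $\{h>0\}$, $h\in\mathcal H$. This proves (ii). $\square$

**COROLLARY 4.3.** *Let $n\ge2$, and let $f$ violate* (i)*. Then there are $\varepsilon>0$ and half-spaces $H_1,\dots,H_k$ with the following property. Take any $N$, any log-concave $Z$ in $\mathbb R^N$, any Borel map $X:\mathbb R^N\to\mathbb R^n$ and any convex Borel sets $E_i\subset\mathbb R^N$. Then $X(Z)$ has total variation distance at least $\varepsilon$ from $f$, or $\mathbf P(Z\in E_i\triangle X^{-1}(H_i))\ge\varepsilon$ for some $i$.*

**PROOF.** Choose half-spaces whose pattern has total variation distance $\delta>0$ from the convex patterns, and put $\varepsilon=\delta/(k+1)$. $\square$

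*Remark.* The assumption $n\ge2$ is necessary. For $n=1$ the inversion method gives a convex representation of every density.

## 5. AUTOMATIC TRANSFORMATIONS

Let $-1/n<c\le0$. Denote by $\mathcal F_c$ the class of upper semicontinuous $T_c$-concave functions on $\mathbb R^n$ with $0<\int f<\infty$. Let $\mathcal F_c^0$ be the subclass with $f\le f(0)=1$, which is the normalization used by HITRO. An *embedding* of such a class in $\mathbb R^N$ assigns to each member a convex body $K(f)\subset\mathbb R^N$ so that

$$|K(f)\triangle K(g)|=\int|f-g|.\tag{7}$$

Any fixed change of variables with constant Jacobian that makes all regions $\mathcal G(f)$ convex yields an embedding after a dilation. But (7) does not presuppose a change of variables. In this section equalities between sets hold up to null sets.

### 5.1 Classification

**THEOREM 5.1.** *Let $n\ge2$ and $-1/n<c\le0$. The embeddings of $\mathcal F^0_c$ in $\mathbb R^N$ are exactly the maps*

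$$K(f)=L\,\big\{(u,w)\in\mathbb R^n\times B:\ y(w)<f\big(u/a(w)\big)\big\}.\tag{8}$$

*Here $L$ is a volume-preserving affine map, $B\subset\mathbb R^{N-n}$ is bounded, open and convex, and $a:B\to(0,\infty)$ and $y:B\to(0,1)$ satisfy:*

(1) *$a$ and $b=a\,\tau_c(y)$ are concave;*

(2) *$y$ maps the measure $a^n\,dw$ to Lebesgue measure on $(0,1)$.*

For $N=n+1$ and increasing $y$, condition (2) reads $y'=a^n$. This is the Ratio-of-Uniforms method with the power replaced by a general increasing function, an idea of Wakefield et al. [1991].

**PROOF.** Suppose (1) and (2) hold. By (2), the map $(u,w)\mapsto(u/a,y)$ preserves measure, which gives (7). With $\phi=\tau_c\circ f$, the inequality in (8) reads $a\,\phi(u/a)<b$. The function $(u,a)\mapsto a\,\phi(u/a)$ is convex, and it is nonincreasing in $a$ because $\phi(0)=0$. By (1) the set in (8) is convex. It has finite positive volume, so it is bounded.

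Conversely, let $K$ be an embedding.

*Step 1: volumes.* Let $f$ run through indicators of balls shrinking to the origin. By (7), the sets $K(f)$ converge in measure to a set $K_0$ of finite measure, and $|K(f)\triangle K_0|=\int f$ for all $f\in\mathcal F^0_c$. We claim that $|K_0|=0$.

Since $n\ge2$, there are infinitely many simplices of volume one with vertex $0$ and disjoint interiors. Let $g_j$ be their indicators. By (7) the sets $K(g_j)\triangle K_0$ have measure one and are disjoint up to null sets. Thus $\sum_j|K_0\setminus K(g_j)|<\infty$.

If $|K_0|>0$, then for large $J$ the convex set $\bigcap_{j\ge J}K(g_j)$ has positive measure and contains a ball. The bodies $K(g_j)$, $j\ge J$, contain this ball and have bounded volume, so they lie in one bounded set. This is impossible, as the disjoint sets $K(g_j)\setminus K_0$ have measures tending to one.

Hence $|K(f)|=\int f$, and (7) gives $|K(f)\cap K(g)|=\int\min(f,g)$. It follows that $K$ is monotone and that $K(f)\cap K(g)=K(\min(f,g))$, read as the empty set if the minimum has integral zero. By induction,

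$$|K(f_1)\cap\dots\cap K(f_k)|=|\mathcal G(f_1)\cap\dots\cap\mathcal G(f_k)|.\tag{9}$$

*Step 2: a point map.* Let $\Omega$ be the union of the interiors of the bodies $K(1_{\{\|x\|\le R\}})$. It is open and convex, and by (9) it contains every $K(f)$ up to a null set.

Choose an $L^1$-dense sequence $(f_j)$ in $\mathcal F^0_c$. Include in it the indicators of the centered balls of integer radius, those of the full-dimensional rational polytopes containing $0$, and the functions $\tau_c^{-1}(q\|x\|)$ for rational $q>0$. The latter are integrable because $c>-1/n$. The sets $\mathcal G(f_j)$ separate the points of $(\mathbb R^n\setminus\{0\})\times(0,1)$.

Consider the coding maps $(1_{K(f_j)})_j$ on $\Omega$ and $(1_{\mathcal G(f_j)})_j$ on $(\mathbb R^n\setminus\{0\})\times(0,1)$. By (9) and the uniqueness theorem for measures, they carry Lebesgue measure to the same measure on $\{0,1\}^{\mathbb N}\setminus\{0\}$. Composing the first with the inverse of the second gives a measure-preserving map $\Psi=(X,Y):\Omega\to\mathbb R^n\times(0,1)$ such that

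$$K(f)=\{Y<f(X)\}.\tag{10}$$

This holds first for $f=f_j$, and by density for all $f\in\mathcal F^0_c$.

*Step 3: two concave functions.* Given $\xi$, let $C_R=\{x:\|x\|\le R,\ \langle\xi,x\rangle\le1\}$. Apply (10) to $1_{C_R}$ and let $R\to\infty$. This shows that $X$ satisfies (b) of Theorem 3.2, and (a) is clear. So $X=U/V$ with $V$ concave.

Applying (10) to $\tau_c^{-1}$ of the gauge of $C_R$ shows that $X/\tau_c(Y)$ satisfies (b) as well. By Step 5 of the proof of Theorem 3.2, $W=V\tau_c(Y)$ agrees a.e. with a positive concave function.

*Step 4: the product structure.* Let $\mathcal R$ be the recession cone of $\Omega$ and $U_0$ the linear part of $U$. Positive concave functions are nondecreasing along directions in $\mathcal R$. Suppose $e\in\mathcal R$ and $U_0e=0$. Then $e$ is a recession direction of the convex set $\{\|U\|<V\}$, which has finite positive volume. So $e=0$.

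Let $Q\subset\mathbb R^n$ be a closed convex cone with interior points. The convex set $\Omega\cap U^{-1}(Q)$ has infinite volume, so there is $e\in\mathcal R$ with $0\ne U_0e\in Q$. Hence the convex cone $U_0\mathcal R$ meets every open orthant, and so it equals $\mathbb R^n$. Given $e\in\mathcal R$, choose $e'\in\mathcal R$ with $U_0e'=-U_0e$. Then $e+e'=0$. Thus $\mathcal R$ is a linear space that $U_0$ maps bijectively onto $\mathbb R^n$.

Take as coordinates $u=U(z)$ and linear coordinates $w$ on $\mathbb R^N/\mathcal R$. Then $\Omega=\mathbb R^n\times B$, where $B$ has no recession direction and is therefore bounded. The functions $V$ and $W$ are constant along $\mathcal R$, say $V=a(w)$ and $W=b(w)$. Hence $X=u/a(w)$, and $Y=\tau_c^{-1}(b/a)$ is a function $y(w)$. As $Y$ is not constant, $N>n$, and we can scale $w$ so that the coordinates preserve volume. Now (10) is (8), and (2) holds because $\Psi$ preserves measure. $\square$

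### 5.2 Existence and Uniqueness

**THEOREM 5.2.** *Let $n\ge2$ and $-1/n<c\le0$.*

(1) *$\mathcal F^0_c$ has an embedding in some $\mathbb R^N$ if and only if $c\ge c_*$.*

(2) *For $c\ge c_*$, every embedding of $\mathcal F_c$ in $\mathbb R^{n+1}$ has the form $K(f)=L\mathcal A_1(f)$ with one affine map $L$.*

(3) *For $c=c_*$, the same holds for every embedding of $\mathcal F^0_c$ in $\mathbb R^{n+1}$.*

**PROOF.** (1) For $c\ge c_*$ use a dilate of $\mathcal A_1$. Conversely, take $f(x)=(1+\|x\|)^{1/c}$ and apply Corollary 3.3 to $X$ on the interior of $K(f)$. It gives $\int_{\|x\|>R}f=O(1/R)$. The integral is of order $R^{n+1/c}$, so $c\ge c_*$.

(2) Apply Theorem 5.1 to the restriction of $K$ to $\mathcal F^0_c$. As in Step 1, $|K(f)|=\int f$ and $|K(f)\cap K(g)|=\int\min(f,g)$ on all of $\mathcal F_c$. Let $f\in\mathcal F_c$ with $f\le1$. The measures

$$E\mapsto|K(f)\cap\Psi^{-1}(E)|\qquad\text{and}\qquad E\mapsto|\mathcal G(f)\cap E|$$

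agree on finite intersections of the sets $\mathcal G(f_j)$, and hence on all Borel sets. Taking $E=\mathcal G(f)$ shows that (10) holds for this $f$ too. So the sets $\{\langle\xi,X\rangle>1\}$ are essentially convex, and $a$ is affine by Theorem 3.2.

On the interval $B$ the function $b$ is bounded, while $b/a=\tau_c(y)$ is not. Thus $a$ vanishes at an endpoint. After an affine change of coordinates, $B=(0,1)$ and $a(w)=w$. Since $b$ is positive and concave, $b(w)/w$ is nonincreasing, so $y$ is nondecreasing. It maps a multiple of $w^n\,dw$ to Lebesgue measure on $(0,1)$, whence $y=w^{n+1}$. So $K(f)=L_1\mathcal A_1(f)$ for $f\le1$.

By scaling, for each $M>1$ there is an affine $L_M$ with $K(f)=L_M\mathcal A_1(f)$ for $f\le M$. The map $L_1^{-1}L_M$ preserves the countably many sets $\mathcal A_1(f_j)$, which separate the points of $\{u\ne0,\ 0<v<1\}$. Hence $L_M=L_1$. Finally, every $f\in\mathcal F_c$ is bounded, because $\mathcal A_1(f)$ is convex and has finite positive volume.

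(3) Rescale so that $B=(0,1)$, and extend $a$ and $b$ continuously to $[0,1]$. Put $s=y^{1/(n+1)}=a/(a+b)$. By condition (2) of Theorem 5.1, $s$ maps $(a+b)^n\,dw$ to $\kappa\,ds$ on $(0,1)$ for some $\kappa>0$. This property is symmetric in $a$ and $b$. It gives

$$\int_{\{s<\varepsilon\}}(a+b)^n\,dw=\kappa\varepsilon,\qquad\int_0^1b^n\,dw=\frac{\kappa}{n+1}.\tag{11}$$

By concavity, $\{s<\varepsilon\}$ lies within $O(\varepsilon)$ of the endpoints $w_0$ with $a(w_0)=0$. Each such endpoint contributes $\varepsilon\,b(w_0)^{n+1}/|a'(w_0)|+o(\varepsilon)$ to the first integral, where the one-sided slope may be infinite. So $a=0<b$ at one endpoint, say at $0$. By symmetry $b=0<a$ at an endpoint, which must be $1$. Thus $\kappa=b(0)^{n+1}/a'(0)$.

Since $b(w)\ge b(0)(1-w)$, the second identity in (11) gives $\kappa\ge b(0)^n$, that is, $b(0)\ge a'(0)$. Together with concavity and the symmetric inequality, this yields

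$$b(0)\ge a'(0)\ge a(1)\ge|b'(1)|\ge b(0).$$

Equality holds throughout. Hence $a=a(1)\,w$, $b=a(1)(1-w)$ and $y=w^{n+1}$. $\square$

*Remark.* Part (1) also excludes, for $c<c_*$, every $L^1$ isometry of $\mathcal F_c^0$ into the log-concave functions of finite positive integral on any $\mathbb R^N$. Composing it with a dilate of $\mathcal A_1$ would give an embedding.

## 6. THE EXPONENT $r$

For $c>c_*$, knowledge of the mode does leave some freedom. Among the power transformations it can be described exactly.

**THEOREM 6.1.** *Let $c_*\le c\le0$. The region $\mathcal A_r(f)$ is convex for all $f\in\mathcal F^0_c$ if and only if*

$$\frac{1-c}{2+nc}\le r\le1.$$

**PROOF.** The region has the form (8), up to a constant in the volume, with $B=(0,1)$, $a(v)=v^r$ and $b(v)=v^r\tau_c(v^{rn+1})$. Concavity of $a$ and $b$ is sufficient by the proof of Theorem 5.1. It is necessary because $a$ and $b$ are the profiles of the regions of $1_{\{\|x\|\le1\}}$ and $\tau_c^{-1}(\|x\|)$.

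The function $a$ is concave if and only if $r\le1$, which we now assume. For $c=0$, the sign of $b''$ is that of $r(1-r)\log v-(2r-1)$, so $b$ is concave if and only if $r\ge\frac12$. For $c<0$ we have $b=v^\rho-v^r$ with $\rho=r+c(rn+1)<r$. This is concave on $(0,1)$ if and only if $\rho(1-\rho)\ge r(1-r)$. That condition means $\rho+r\ge1$, which is the stated bound. $\square$

The interval is $[\frac12,1]$ for log-concave densities and shrinks to $\{1\}$ at $c=c_*$, in agreement with Theorem 5.2. For a single smooth density there is the following criterion.

**THEOREM 6.2.** *Let $f$ be positive and $C^2$ on $\mathbb R^n$, let $r>0$, and put $\psi=-(\log f)/(rn+1)$. Then $\mathcal A_r(f)$ is convex if and only if*

$$\nabla^2\psi+\big(2r-1+r(1-r)\langle x,\nabla\psi\rangle\big)\nabla\psi\,\nabla\psi^{\mathsf T}\tag{12}$$

*is positive semidefinite at every $x$.*

**PROOF.** In the half-space $v>0$ the region is $\{F<0\}$, where $F=\psi(x)+\log v$ and $x=u/v^r$. The gradient of $F$ does not vanish. Along a straight line put $\beta=\dot v/v$ and $h=\dot x$. Then

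$$\ddot x=-2r\beta h+r(1-r)\beta^2x,\qquad \ddot F=h^{\mathsf T}\nabla^2\psi\,h+\langle\nabla\psi,\ddot x\rangle-\beta^2.$$

Tangency to the boundary means $\beta=-\langle\nabla\psi,h\rangle$, and then $\ddot F$ is the quadratic form (12) at $h$. Every pair $(x,h)$ occurs. So the condition says precisely that $S=\{F\le0\}$ is locally convex.

It remains to pass from local to global convexity. The set $S$ is path connected, so any two of its points lie in one component of $S\cap\{v\ge\varepsilon\}$ for some $\varepsilon>0$. That component is closed, connected and locally convex, hence convex by Tietze's theorem [Valentine 1964]. Thus $S$ and its interior $\mathcal A_r(f)$ are convex. $\square$

For example, $f(x)=(1+\|x\|^2)^{-(n+\nu)/2}$ with $0<\nu<1$ has the convex region

$$\mathcal A_{1/\nu}(f)=\{v>0,\ \|u\|^2+v^{2/\nu}<1\}.$$

This convexity does not survive truncation. By Corollary 3.3, whichever map produces this distribution from the uniform law on a convex body, some half-space containing the mode has a preimage that is not essentially convex.

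## 7. CONCLUSION

In two or more dimensions, the Ratio-of-Uniforms method with $r=1$ already reaches every density that can be obtained from a log-concave law while keeping linear constraints convex. Additional variables, maps tailored to the target and errors tending to zero add no further densities. Volume-preserving transformations that serve a whole class of $T_c$-concave densities stop at the same threshold, even if the mode is known. For log-concave targets centered at their mode, HITRO runs on a convex region for every $r\in[\frac12,1]$.

These results concern representations and give no lower bounds on running time. Heavier tails can be sampled by other means [Chandrasekaran et al. 2009]. The numbers $k$ and $\varepsilon$ in Corollary 4.3 come from a compactness argument, and we have no explicit values for them.
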